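\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage[sc,center,compact,noindentafter,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\LARGE\textsc{uniform inference after bootstrap\\[4pt] diagnostics in parametric models}}

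\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

A bootstrap diagnostic checks that the draws of a standardized estimator look Gaussian. This paper shows that a modified diagnostic protects the subsequent Wald inference uniformly over all correctly specified, dominated parametric models of a given dimension, whatever the dependence in the data and the sample size. There are two modifications. The parametric bootstrap is run at a randomly displaced estimate, and samples are screened for a nearly Gaussian likelihood and a well-conditioned information matrix. As the number $m$ of draws grows and the tolerance on the likelihood shrinks, the worst-case probability that a level-$\eta$ diagnostic passes and a nominal $1-\alpha$ interval misses tends to $(1-\eta)\alpha$, its value in the Gaussian location model. It is therefore below $\alpha$ once $m$ exceeds a threshold that does not depend on the model; the threshold is not explicit. In Gaussian regressions with known variance and one predetermined regressor the screen is automatic, so unit roots, arbitrary feedback and optional stopping are covered. Counterexamples show that neither the displacement nor, with two parameters, the conditioning check can be dropped. The proof rests on a boundary uniqueness argument in a Hardy space.

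\medskip\noindent\textsc{Keywords}: Bootstrap diagnostics; Uniform inference; Non-stationarity; Optional stopping.

\section{introduction}\label{sec:intro}

\textsc{A researcher who bootstraps} a $t$-ratio, and finds that the draws look standard normal, will usually go on to report the conventional confidence interval. Cavaliere, Fanelli and Georgiev (2025) [CFG] turn this practice into a formal test, which applies a distance-based normality test to $m$ bootstrap draws. They prove two main facts. When standard asymptotics hold and $m$ grows slowly, the outcome of the test is asymptotically independent of the data. When the bootstrap distribution has an almost surely non-Gaussian limit, the test is consistent.

These facts leave open the question for which the test is run: \emph{if the diagnostic passes, can the interval be trusted?} The first fact assumes that it can. The second concerns the law of the statistic at the estimated parameter, whereas coverage depends on its law at the true parameter, and the two have to be linked model by model. Moreover, a pre-test with good pointwise properties can behave badly in the worst case (Leeb and P\"otscher, 2005).

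We answer the question for correctly specified, dominated parametric models with a fixed number $k$ of parameters. Let $Z_\theta$ be the estimation error standardized by the observed information, and let $\Phi$ be the standard Gaussian law. We modify the test of CFG in two ways. First, the parametric bootstrap is run at a single point $\tilde\theta$, obtained by adding to the estimate a Gaussian error of the order of its standard error. Second, a sample counts against the model unless its likelihood is close to a Gaussian kernel and the condition number of its information matrix is below a fixed bound. The tolerance on the likelihood tends to zero with $m$, at any rate. Our main result, Theorem~\ref{thm:main}, is that a diagnostic of level $\eta$ satisfies
\begin{equation}\label{eq:intro}
\lim_{m\to\infty}\ \sup_{\text{models}}\ \sup_{\theta}\ \PP_\theta(\text{the diagnostic passes and }Z_\theta\in\Gamma)=(1-\eta)\,\Phi(\Gamma)
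\end{equation}
for every closed $\Gamma\subset\R^k$. The supremum ranges over all sample sizes and all forms of dependence. No moments, rates of convergence or limit distributions are assumed. The right side is attained by the Gaussian location model. So for large $m$, no feedback mechanism or stopping rule, even one designed to defeat the test, produces appreciably more undetected errors than the textbook model.

Three further results accompany (\ref{eq:intro}). If the information has a deterministic order of magnitude and the screen is met with probability tending to one, the test is consistent whenever the \emph{sampling} law of $Z_\theta$ stays away from $\Phi$ (Theorem~\ref{thm:cons}). Without the displacement, (\ref{eq:intro}) is false: for a nominal $5\%$ test the worst case is at least $0.229(1-\eta)$ in the limit, even with one parameter and an exactly quadratic log-likelihood (Theorem~\ref{thm:plug}). Without the bound on the condition number, a model with two parameters can pass at the nominal rate while $Z_\theta$ takes any prescribed value (Theorem~\ref{thm:cond}).

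The difficulty is that the test examines one parameter value, which is not the true one, and $\theta\mapsto\mathrm{law}(Z_\theta)$ has no modulus of continuity common to all models. What replaces continuity is the positivity of the information. It makes suitable averages of $Z_\theta$ the boundary values of functions in a Hardy space, and such functions cannot be small on a set of positive measure without being small in the interior.

Using the bootstrap as a diagnostic goes back at least to Beran (1997). Geyer (2013) recommends the parametric bootstrap as a check on likelihood asymptotics and stresses that it comes without guarantees. Junare (2026) develops a normality diagnostic for structural VARs, and Tuvaandorj (2026) characterizes the consistency of bootstrap likelihood ratio tests. The post-test guarantees of CFG and of de Chaisemartin and D'Haultf\oe uille (2024) hold under valid specification, and the limit theorems of Lai and Wei (1982) and Jeganathan (1995) assume that the normalized information converges. Our screen resembles the comparisons of approximate posteriors with a Gaussian law in Andrews and Shapiro (2025) and Wang (2025). A Gaussian likelihood is not sufficient by itself, as the unit root example of Sims and Uhlig (1991) shows. Woodroofe (1989) obtains Gaussian approximations in adaptive designs after averaging over the parameter; (\ref{eq:intro}) holds at each parameter value. Uniform validity is otherwise obtained by searching over the parameter space (Berger and Boos, 1994; Hansen, 1999; Dufour, 2006) or by using the structure of a particular problem (Andrews, 2018). We know of no earlier guarantee of this generality from simulation at a single estimated point. Randomly perturbed estimates are used for a different purpose by Barber and Janson (2022). The uniqueness principle behind the proof is that of F.\ and M.\ Riesz and of Khinchin and Ostrowski, and analytic continuation plays a related role in limited-angle tomography (Natterer, 1986).

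\paragraph*{structure of the paper.}
Section~\ref{sec:ex} presents a running example. Section~\ref{sec:test} defines the test and studies its level and power. Section~\ref{sec:post} contains the main theorem, and Section~\ref{sec:nec} the counterexamples. Section~\ref{sec:app} discusses further models and Section~\ref{sec:conc} concludes. Appendix~\ref{app:not} fixes notation, and Appendices~\ref{app:main} and~\ref{app:add} give the proofs.

\section{an example based on dynamic regression}\label{sec:ex}

Let
\begin{equation}\label{eq:reg}
y_t=\theta x_t+\varepsilon_t,\qquad t=1,\dots,\tau,
\end{equation}
where $\varepsilon_t$ is standard normal given $x_t$ and the past. The scalar $x_t$ is generated from the past by a known, possibly randomized rule that does not involve $\theta$. The sample size $\tau$ is a stopping time of the same kind, a.s.\ finite under every $\theta\in\R$. Put $B:=(\sum x_t^2)^{1/2}$ and, when $B>0$,
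\[
\hat\theta:=B^{-2}\textstyle\sum x_ty_t,\qquad Z_\theta:=B(\hat\theta-\theta).
\]
For every such design the likelihood satisfies
\begin{equation}\label{eq:quad}
p_\theta/p_{\hat\theta}=\exp(-Z_\theta^2/2).
\end{equation}

The law of the $t$-ratio $Z_\theta$ nevertheless depends on the design. It is $\Phi$ if $\tau$ and the $x_t$ are fixed. It has the Dickey--Fuller limit if $x_t=y_{t-1}$, $y_0=0$, $\theta=1$ and $\tau=n\to\infty$. If $x_t=1$ and sampling stops as soon as $|\sum_{s\le t}y_s|\ge1.96\sqrt t$, then under $\theta=0$ the nominal $95\%$ interval misses with probability one.

A recursive bootstrap, which regenerates the regressors and the stopping time, can see these differences, although the likelihood cannot. But it sees them at an estimated value of $\theta$. A design may behave in one way while the data are compatible with $\theta=0$ and in another once they are not. It may also spread $B$ over many orders of magnitude, so that there is no local parameter and no contiguity to appeal to. A uniform result has to allow for all such designs.

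\section{testing the gaussian approximation}\label{sec:test}

\subsection{preliminaries}

A \emph{model} consists of a Borel set $\Theta\subset\R^k$ and laws $\PP_\theta$, $\theta\in\Theta$, for a sample $D$, with jointly measurable densities $p_\theta(D)$ relative to a $\sigma$-finite measure. It comes with an estimator $\hat\theta$ and a $k\times k$ matrix statistic $B$, upper triangular with positive diagonal. These need only be defined on the set $\cR$ below. Put
\[
Z_\theta:=B(\hat\theta-\theta),\qquad \cL(\theta):=p_\theta(D)/p_{\hat\theta}(D),
\]
with $\cL:=0$ outside $\Theta$. In the leading case $\hat\theta$ is the maximum likelihood estimator and $B'B$ is the observed information. The last coordinate of $Z_\theta$ is then the usual $t$-ratio for $\theta_k$, with the other coordinates of $\theta$ as nuisance parameters, and $|Z_\theta|^2$ is the Wald statistic.

Fix $\Lambda>\sup_{x\ge0}(1+x)^{k+1}e^{-x^2/2}$ and a tolerance $\gamma\in(0,1/10]$. A \emph{screen} is a measurable set $\cR$ of samples, called \emph{regular}, on which $\hat\theta\in\Theta$, $0<p_{\hat\theta}(D)<\infty$, and
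\begin{description}
\item[\normalfont(R1)] $|\cL(\theta)-e^{-|Z_\theta|^2/2}|\le\gamma$ for all $\theta\in\R^k$;
\item[\normalfont(R2)] $\cL(\theta)\le\Lambda(1+|Z_\theta|)^{-k-1}$ and $|\cL(\theta)-\cL(\theta')|\le\Lambda|Z_\theta-Z_{\theta'}|$ for all $\theta,\theta'\in\Theta$;
\item[\normalfont(R3)] $\|B\|\,\|B^{-1}\|\le\Lambda$.
\end{description}
These are properties of a single sample, and the test checks them. They place no restriction on the model. The discrepancy between the law of $Z_\theta$ and the Gaussian law is
\[
d(\theta):=\sup_{z\in\R^k}|\PP_\theta(\cR,\ Z_\theta\le z)-\Phi(z)|,\qquad\theta\in\Theta .
\]
Irregular samples thus count as missing mass.

\subsection{the diagnostic test}

Fix a level $\eta\in(0,1)$, a displacement $\kappa>0$ and a sequence of tolerances $\gamma_m\to0$. Let $\mathbb G$ be the Brownian bridge of $\Phi$, indexed by the lower orthants of $\R^k$, and let $c_\eta$ be the $1-\eta$ quantile of $\|\mathbb G\|_\infty$. For $k=1$ this is the Kolmogorov critical value. The test with $m$ draws uses a screen with tolerance $\gamma_m$ and has three steps.
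\begin{enumerate}
\item Reject if $D\notin\cR$. Otherwise draw $\xi\sim\Phi$ independently, set $\tilde\theta:=\hat\theta+\kappa B^{-1}\xi$, and reject if $\tilde\theta\notin\Theta$.
\item Draw $D_1^*,\dots,D_m^*$ independently from $\PP_{\tilde\theta}$. With $Z_i^*:=Z_{\tilde\theta}(D_i^*)$, form
\[
\hat G_m^*(z):=\frac1m\sum_{i=1}^m\mathbb I\{D_i^*\in\cR,\ Z_i^*\le z\}.
\]
\item Reject if $\sqrt m\,\|\hat G_m^*-\Phi\|_\infty>c_\eta$.
\end{enumerate}
We write $\pass$ for the event that no step rejects. If $k=1$, $\kappa$ is set to zero and all samples are regular, this is the Kolmogorov--Smirnov test of CFG with a parametric bootstrap.

In the next two statements the models, the true values $\theta_n$ and $m=m_n\to\infty$ form arbitrary sequences. Let $\hat d:=d(\tilde\theta)$, with $\hat d:=1$ if the first step rejects. The null behaviour found by CFG (Theorems 3.1 and 4.1) carries over, by their argument.

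\begin{proposition}\label{prop:level}
If $\sqrt m\,\hat d\to0$ in probability, then $\PP_{\theta_n}(\pass\mid D)\to1-\eta$ in probability. In particular, the outcome of the test is asymptotically independent of the data.
\end{proposition}

The power result needs no assumption on the bootstrap distribution.

\begin{theorem}\label{thm:cons}
Suppose that $\PP_{\theta_n}(\cR)\to1$ and that $\log(r_n\|B\|)$ is tight under $\PP_{\theta_n}$ for some constants $r_n>0$. If $\liminf d(\theta_n)>0$, then $\PP_{\theta_n}(\pass)\to0$.
\end{theorem}

\subsection{from the bootstrap parameter to the true parameter}\label{sec:proj}

Theorem~\ref{thm:cons} and the main theorem both rest on a result about projections of measures. Move the true parameter to the origin and put $a:=B\hat\theta$, so that $Z_h=a-Bh$. If the log-likelihood is exactly quadratic, the law of $(a,B)$ under $\PP_h$ is $\phi(a-Bh)\,\mu(da,dB)$ for a measure $\mu$ that does not depend on $h$. Let $\Pi_h\mu$ be the image of $\mu$ under $(a,B)\mapsto a-Bh$. Then $Z_h$ is Gaussian exactly when $\Pi_h\mu$ is Lebesgue measure. Passing the test gives information on $\Pi_h\mu$ for $h$ in a set of positive measure, about which nothing else is known. Coverage depends on $\Pi_0\mu$.

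Let $\cB$ be the set of upper triangular matrices with positive diagonal that satisfy (R3), and let $U$ be the closed unit ball of $\R^k$.

\begin{theorem}\label{thm:proj}
Let $\mu_n$ be Borel measures on $\R^k\times\cB$, and let $A_n\subset U$ be Borel sets with $\inf_n\vol(A_n)>0$. Suppose that
\begin{description}
\item[\normalfont(i)] $\sup_n\sup_{h\in\R^k}\Pi_h\mu_n(U)<\infty$;
\item[\normalfont(ii)] $\sup_{h\in A_n}|\int f\,d\Pi_h\mu_n-\int f(z)\,dz|\to0$ for every $f\in C_c(\R^k)$.
\end{description}
Then, for every nonnegative $f\in C_c(\R^k)$ and every $K<\infty$,
\[
\limsup_{n\to\infty}\int_{\|B\|\le K}f(a)\,d\mu_n\le\int f(z)\,dz .
\]
\end{theorem}

\begin{remark}\upshape
The truncation $\|B\|\le K$ appears in the conclusion but not in (ii). Samples with very large information may contribute to (ii), and their contribution may oscillate arbitrarily fast in $h$. The theorem says that they cannot hide an excess of the remaining samples on a set of positive measure. On a finite set they can, which is the source of Theorem~\ref{thm:plug}.\eop
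\end{remark}

\subsection{an example based on dynamic regression (cont'd)}

In (\ref{eq:reg}), every sample with $B>0$ satisfies (R1)--(R3) for every $\gamma$, by (\ref{eq:quad}). We take $\cR=\{B>0\}$. For the random walk, $B/n$ has a positive weak limit and $\PP_1(Z_1\le0)\to\PP(\chi^2_1\le1)\approx0.68$. By Theorem~\ref{thm:cons} the test is consistent for every $m_n\to\infty$. The random limit of the bootstrap distribution does not have to be derived, or shown to be a.s.\ non-Gaussian.

\section{uniform post-diagnostics inference}\label{sec:post}

Write $\sup_{(m)}$ for the supremum over all models with $k$ parameters, all statistics $\hat\theta$ and $B$, all screens with constants $\Lambda$ and $\gamma_m$, and all $\theta\in\Theta$.

\begin{theorem}\label{thm:main}
Fix $k$, $\Lambda$, $\eta$, $\kappa>0$ and $\gamma_m\to0$ as in Section~\ref{sec:test}. For every closed set $\Gamma\subset\R^k$,
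\[
\lim_{m\to\infty}\ \sup\nolimits_{(m)}\ \PP_\theta(\pass,\ Z_\theta\in\Gamma)=(1-\eta)\,\Phi(\Gamma).
\]
\end{theorem}

No condition links $m$ to the sample size. Such a condition is needed in Proposition~\ref{prop:level}, to keep the test from rejecting adequate approximations too often. It plays no part in the protection that the test gives.

Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Taking $\Gamma=\{z:|z_k|\ge z_{\alpha/2}\}$ and using $(1-\eta)\alpha<\alpha$ gives a finite-sample statement.

\begin{corollary}\label{cor:exact}
For each $\alpha\in(0,1)$ there is an $m_0$, depending only on $\alpha,k,\Lambda,\eta,\kappa$ and $(\gamma_m)$, with the following property. Report $\hat\theta_k\pm z_{\alpha/2}/B_{kk}$ if the test with $m\ge m_0$ draws passes, and report $\R$ otherwise. This set contains $\theta_k$ with probability at least $1-\alpha$, in every model and for every $\theta$.
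\end{corollary}

The theorem also bounds the pre-testing bias without assuming valid specification. The bias can be no larger than a multiple of the excess rejection rate of the diagnostic.

\begin{corollary}\label{cor:bias}
Take any sequence of models and true values, with $m\to\infty$ and $\PP_{\theta_n}(\pass)\to p>0$. The conditional laws of $Z_{\theta_n}$ given $\pass$ are tight, and every weak limit $Q$ satisfies
\[
Q\le\frac{1-\eta}{p}\,\Phi,\qquad\sup_{\Gamma\ \mathrm{Borel}}|Q(\Gamma)-\Phi(\Gamma)|\le\frac{1-\eta-p}{1-\eta}.
\]
In particular, conditional inference is asymptotically exact if $p=1-\eta$.
\end{corollary}

\begin{remark}\upshape
The uniform guarantee concerns the joint event of passing and making an error. Conditional coverage is not guaranteed in a model that rarely passes. The proof uses compactness and gives no numerical value for $m_0$.\eop
\end{remark}

\subsection{an example based on dynamic regression (cont'd)}

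Here the test simply draws $\tilde\theta$ from $N(\hat\theta,\kappa^2/B^2)$, reruns the design $m$ times at $\tilde\theta$, and applies the Kolmogorov--Smirnov test to the $t$-ratios. By Corollary~\ref{cor:exact}, one number $m_0(\alpha,\eta,\kappa)$ serves for all regressions (\ref{eq:reg}). This includes stationary, integrated, explosive and nonlinear autoregressions of any length, and all stopping rules. An experimenter can force $|Z_0|\ge1.96$ under $\theta=0$. If the rule used is also the rule simulated, no experimenter can achieve this \emph{and} pass the diagnostic with probability above $5\%$, once $m\ge m_0(0.05,\eta,\kappa)$.

\section{necessity of the modifications}\label{sec:nec}

Some check on the likelihood is plainly needed, since otherwise the law at the true value could be changed without affecting any other $\PP_\theta$. The need for the displacement and for (R3) is less obvious. Call a model \emph{quadratic} if $\Theta=\R^k$ and $\cL(\theta)=e^{-|Z_\theta|^2/2}$ for all samples. Conditions (R1) and (R2) then hold identically.

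\subsection{bootstrapping at the estimate}

\begin{theorem}\label{thm:plug}
Let $k=1$ and $\kappa=0$. There are quadratic models, one for each $m$, in which all samples are regular and
\[
\liminf_{m\to\infty}\PP_0(\pass,\ |Z_0|\ge1.96)\ge0.229\,(1-\eta).
\]
\end{theorem}

In these models the test is exactly that of CFG. The result does not contradict their theorems, which make no claim of uniformity. By Theorem~\ref{thm:main}, any fixed $\kappa>0$ brings the worst case down to $0.05(1-\eta)$ in the limit.

\subsection{ill-conditioned information}

\begin{theorem}\label{thm:cond}
Let $k=2$ and $\kappa>0$, and omit (R3) from the screen. For every $z\in\R^2$ there are quadratic models, one for each $m$, in which $\PP_0(\pass,\ Z_0=z)\to1-\eta$.
\end{theorem}

With one parameter, samples are totally ordered by their precision. With two, there can be many mutually incomparable information matrices, and a bootstrap run at the scale of one of them learns nothing about the others. Condition (R3) restores the ordering up to a constant.

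\section{applications}\label{sec:app}

Theorem~\ref{thm:main} holds in every model, but it is useful only where the screen does not reject well-behaved samples. We give two such classes.

\subsection{several regressors}

Let $x_t\in\R^k$ in (\ref{eq:reg}), and let $B$ be the Cholesky factor of $\sum x_tx_t'$ when this matrix is nonsingular. The log-likelihood is exactly quadratic, so the screen reduces to (R3). The same is true of Gaussian vector autoregressions with known innovation covariance, and of adaptive experiments with several treatments and Gaussian outcomes of known variance. The parameters may be rescaled by any constants chosen before seeing the data. If $n^{-1}\sum x_tx_t'$ converges in probability to a matrix with condition number below $\Lambda^2$, the sample is regular with probability tending to one.

\subsection{non-gaussian dynamic models}

Let $\Theta=\R^k$, and let the log-likelihood be $\sum_t\ell(y_t,\theta'x_t)$ up to a term free of $\theta$. Suppose that $\ell$ is concave in its second argument, with third derivative bounded by $c_3$. Dynamic logit models and regressions with logistic errors are examples. For samples where the maximum likelihood estimator exists and the observed information $B'B$ is nonsingular, put $\chi:=c_3\sum_t|(B')^{-1}x_t|^3$.

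Write $\cL(\theta)=e^{-q(Z_\theta)}$. Then $q$ is convex, $q(0)=0$ and $|\nabla q(z)-z|\le\chi|z|^2/2$. If $\chi\le1$, convexity gives $q(z)\ge|z|/3$ for $|z|\ge1$. Hence, as $\chi\to0$, the function $e^{-q}$ and its gradient converge to the Gaussian kernel and its gradient, uniformly after multiplication by $(1+|z|)^{k+1}$. Conditions (R1) and (R2) therefore hold whenever the statistic $\chi$ is below a threshold that depends only on $k$, $\Lambda$ and $\gamma$. For stationary regressors with three moments and information of exact order $n$ in all directions, $\chi=O_p(n^{-1/2})$.

\section{concluding remarks}\label{sec:conc}

In a correctly specified parametric model, a Gaussian-looking likelihood does not justify Wald inference, and neither does a Gaussian-looking bootstrap at the estimate. A well-conditioned Gaussian-looking likelihood together with a Gaussian-looking bootstrap at a displaced estimate does, in the uniform sense of Theorem~\ref{thm:main}.

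The result has limits. The whole model, including the design and the stopping rule, must be available for simulation. The dimension is fixed, and nonparametric bootstraps are not covered. The rate of convergence in Theorem~\ref{thm:main} is unknown and may be slow. Determining it would show how to choose $m$ and $\kappa$.

\appendix
\section*{appendix}

\section{notation and standard results}\label{app:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm and $\vol$ for Lebesgue measure. Throughout, $b:=\|B\|$. For $B\in\cB$ we have $b|v|/\Lambda\le|Bv|\le b|v|$ and $B_{ii}\ge b/\Lambda$. The set $\bar\cB:=\cB\cup\{0\}$ is a closed cone. The symbol $\Phi$ denotes both the standard Gaussian law on $\R^k$ and its distribution function, and $\phi$ is its density. The continuous functions with compact support form $C_c$, and vague convergence is convergence against $C_c$. Constants $C$ may change from line to line. They never depend on $n$, on $m$ or on the model.

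We use the following known results.
\begin{description}
\item[\normalfont(F1)] Let $F$ be holomorphic on $\{\operatorname{Im}s<0\}$ with $\sup_{y>0}\int|F(x-iy)|\,dx<\infty$. Then $F(x):=\lim_{y\downarrow0}F(x-iy)$ exists a.e., and $\log|F(s)|\le\int\log|F|\,d\pi_s$, where $\pi_s$ is the Cauchy law with location $\operatorname{Re}s$ and scale $|\operatorname{Im}s|$ (Garnett, 2007, Chapter II).
\item[\normalfont(F2)] Let $G$ be the distribution function on $\R^k$ of a law on $\R^k\cup\{\infty\}$, and let $\hat G_m$ be its empirical version from $m$ independent draws. Then $\E\sqrt m\|\hat G_m-G\|_\infty\le C$ uniformly in $G$. If $G=G_m$ and $\|G_m-\Phi\|_\infty\to0$, then $\sqrt m(\hat G_m-G_m)$ converges to $\mathbb G$ in the bounded Lipschitz metric on $\ell^\infty(\R^k)$. Both facts hold because orthants form a Vapnik--Chervonenkis class (van der Vaart and Wellner, 1996, Sections 2.8 and 2.14).
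\item[\normalfont(F3)] For bounded $\Delta$ and $c>0$, $\PP(\|\mathbb G+\Delta\|_\infty\le c)\le\PP(\|\mathbb G\|_\infty\le c)$ (Anderson, 1955). The law of $\|\mathbb G\|_\infty$ is continuous (Tsirelson, 1975).
\end{description}

\section{proofs of the main results}\label{app:main}

\noindent\textsc{Proof of Theorem~\ref{thm:proj}.} Put $w(z):=(1+|z|)^{-k-1}$ and, for $B\ne0$, $t:=B^{-1}a$. By (i) applied to rational $h$, each $\mu_n$ is $\sigma$-finite. It suffices to prove the bound along a further subsequence of an arbitrary subsequence.

\medskip\noindent\emph{Step 1: growth bounds.} Choose $h_n\in A_n$. By (ii), $\Pi_{h_n}\mu_n\to\vol$ vaguely. Hence there are $R_n\to\infty$ such that, for large $n$, $\Pi_{h_n}\mu_n(z+2U)\le\vol(4U)$ for all $|z|\le R_n+1$. Let $\nu_n$ be $\mu_n$ with the set $\{b\le1,\ |a|>R_n\}$ removed. On that set $|a-Bh|\ge R_n-1$ for $h\in U$, so (ii) also holds for $\nu_n$. For all $z\in\R^k$,
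\begin{equation}\label{eq:local}
\nu_n\{b\le1,\ |a-z|\le1\}\le C,\qquad\int_{b>1,\ |t-z|\le1}b^{-k}\,d\nu_n\le C .
\end{equation}
The first bound follows from the choice of $R_n$. For the second, integrate (i) over $h\in z+2U$ and note that $|a-Bh|\le1$ whenever $|h-t|\le1/b$. Summing (\ref{eq:local}) over a lattice shows that $\int_{b\le1}w(a)\,d\nu_n$ and $\int_{b>1}b^{-k}w(t)\,d\nu_n$ are bounded.

With $W_n(h):=\int w(a-Bh)\,d\nu_n$, it follows that
\begin{equation}\label{eq:global}
\int w(a)(1+b)^{-k}\,d\nu_n\le C,\qquad\int w(h)^2\,W_n(h)\,dh\le C .
\end{equation}
For the first bound, use $w(a)\le Cw(t)$ when $b>1$. For the second, use $w(h)w(a-Bh)\le w(a)$ when $b\le1$. When $b>1$ use
\[
\int w(h)^2\,w(B(t-h))\,dh\le Cb^{-k}w(t).
\]
To check this, note that $w(h)\le Cw(t)$ where $|h-t|\le(1+|t|)/2$, that $\int w(B(t-h))\,dh\le Cb^{-k}$, and that $w(B(t-h))\le Cb^{-k}w(t)$ elsewhere.

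By (\ref{eq:global}) we may assume that $\nu_n\to\mu$ vaguely on $\R^k\times\bar\cB$. By lower semicontinuity and Fatou's lemma, (\ref{eq:global}) and the second bound in (\ref{eq:local}) hold for $\mu$. In particular, $W(h):=\int w\,d\Pi_h\mu$ is finite for a.e.\ $h$.

\medskip\noindent\emph{Step 2: analytic continuation.} Fix $\omega^0\in\R^k\setminus\{0\}$. Let $j$ be the first index with $\omega^0_j\ne0$, and put $u:=\operatorname{sign}(\omega_j^0)e_j$. Since $B$ is upper triangular,
\[
(\omega^0)'Bu=|\omega^0_j|B_{jj}\ge|\omega_j^0|\,b/\Lambda .
\]
So there are $c>0$ and open balls $\Omega$ around $\omega^0$ and $V$ around $u$, neither containing the origin, such that $\omega'Bv\ge2cb$ for all $\omega\in\Omega$, $v\in V$ and $B\in\bar\cB$.

Let $\psi$ be smooth with compact support in $\Omega$, and put $g(z):=\int\psi(\omega)e^{i\omega'z}d\omega$ for $z\in\mathbb C^k$. Then $\int_{\R^k}g=(2\pi)^k\psi(0)=0$. For $y\ge0$ and $v\in V$, the derivatives of $\psi(\omega)e^{-y\omega'Bv}$ up to order $k+2$ are bounded by $C(1+yb)^{k+2}e^{-2cyb}$. Integration by parts therefore gives
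\begin{equation}\label{eq:g}
|g(z+iyBv)|\le C(1+|z|)^{-k-2}e^{-cyb},\qquad z\in\R^k .
\end{equation}
On the open tube $\mathcal T:=\{h-iyv:\ h\in\R^k,\ y>0,\ v\in V\}$ define
\[
\Psi_n(\zeta):=\int g(a-B\zeta)\,d\nu_n,\qquad\Psi(\zeta):=\int g(a-B\zeta)\,d\mu .
\]
For $\zeta$ in a compact subset of $\mathcal T$, (\ref{eq:g}) bounds the integrand by $C(1+|a|)^{-k-2}(1+b)^{-k-1}$. By (\ref{eq:global}), these functions are holomorphic and $\Psi_n\to\Psi$ pointwise on $\mathcal T$.

The same integral defines $\Psi_n(h)$ at real $h$ with $W_n(h)<\infty$. At such $h$, by (\ref{eq:g}) and dominated convergence,
\begin{equation}\label{eq:max}
\sup_{y\ge0}|\Psi_n(h-iyu)|\le CW_n(h),\qquad\lim_{y\downarrow0}\Psi_n(h-iyu)=\Psi_n(h).
\end{equation}
The same holds for $\Psi$ and $W$. Next, let $\chi_R$ be continuous with $\mathbb I_{RU}\le\chi_R\le\mathbb I_{2RU}$. On $\R^k$ we have $|g|(1-\chi_R)\le Cw/R$, and hence $|\int g\chi_R|\le C/R$. Applying (ii) to $g\chi_R$ gives, for each fixed $R$ and uniformly in $h\in A_n$,
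\begin{equation}\label{eq:small}
|\Psi_n(h)|\le C(1+W_n(h))/R+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: $\Psi$ vanishes.} For $h^\perp\in U\cap u^\perp$ let $I_n(h^\perp):=\{x\in\R:h^\perp+xu\in A_n\}$, a subset of $[-1,1]$. If $k=1$, then $u^\perp$ is a single point, which is given unit mass. By Fubini's theorem, (\ref{eq:global}) and Markov's inequality, there are $\delta_1>0$ and $C_1<\infty$ such that the set $H_n$ of those $h^\perp$ with
\[
\vol(I_n(h^\perp))\ge\delta_1,\qquad\int(1+|x|)^{-2k-2}\,W_n(h^\perp+xu)\,dx\le C_1
\]
has measure at least $\delta_1$ in $u^\perp$. These sets lie in $U$, so $H:=\limsup H_n$ has positive measure too.

Fix $h^\perp\in H$, let $n$ run through the indices with $h^\perp\in H_n$, and write $I_n=I_n(h^\perp)$. Define
\[
F_n(s):=(s-i)^{-2k-2}\,\Psi_n(h^\perp+su),\qquad\operatorname{Im}s<0 .
\]
By (\ref{eq:max}), $F_n$ satisfies the hypothesis of (F1), its boundary values are given by the same formula, and $\int_\R|F_n|\le C$. By (\ref{eq:small}), letting first $n$ and then $R$ tend to infinity, $\int_{I_n}|F_n|\to0$. For fixed $s$, the law $\pi_s$ has a bounded density, and $\pi_s(I_n)$ is bounded away from zero. By (F1) and Jensen's inequality,
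\[
\log|F_n(s)|\le\pi_s(I_n)\log\Big(\frac1{\pi_s(I_n)}\int_{I_n}|F_n|\,d\pi_s\Big)+\int_\R|F_n|\,d\pi_s\ \longrightarrow\ -\infty .
\]
Thus $\Psi(h^\perp+su)=0$ for all $h^\perp\in H$ and $\operatorname{Im}s<0$. For each $y>0$, the real-analytic function $h\mapsto\Psi(h-iyu)$ then vanishes on $H+\R u$. This set has positive measure, so the function vanishes on $\R^k$. Letting $y\downarrow0$ gives $\int g\,d\Pi_h\mu=0$ whenever $W(h)<\infty$.

Since $\omega^0$ and $\psi$ were arbitrary, for every such $h$ the Fourier transform of the tempered measure $\Pi_h\mu$ is supported at the origin. So $\Pi_h\mu$ has a polynomial density. As $\int w\,d\Pi_h\mu<\infty$, the polynomial is a constant, say $p(h)$.

\medskip\noindent\emph{Step 4: the constant is at most one.} Choose $h_*$ in $\limsup A_n$, which has positive measure. By (ii) and lower semicontinuity, $\Pi_{h_*}\mu\le\vol$. Fix $\epsilon>0$ and put $e_R(h):=\mu\{|a-Bh|\le R,\ b>\epsilon R\}$. If $h\in U$, $|a-Bh|\le R$ and $b\le\epsilon R$, then $|a-Bh_*|\le(1+2\epsilon)R$. So, for a.e.\ $h\in U$,
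\[
p(h)\vol(RU)\le(1+2\epsilon)^k\vol(RU)+e_R(h).
\]
Moreover, as $R\to\infty$,
\[
R^{-k}\int_Ue_R(h)\,dh\le C\int_{b>\epsilon R,\ |t|\le1+\Lambda/\epsilon}b^{-k}\,d\mu\to0,
\]
by (\ref{eq:local}) for $\mu$ and dominated convergence. Hence $p\le(1+2\epsilon)^k$ a.e.\ on $U$, and so $p\le1$ a.e.\ on $U$.

Finally, choose $h_l\to0$ with $\Pi_{h_l}\mu\le\vol$. Fatou's lemma gives
\[
\int f(a)\,d\mu\le\liminf_l\int f(a-Bh_l)\,d\mu\le\int f(z)\,dz .
\]
The function $f(a)\mathbb I\{b\le K\}$ is upper semicontinuous with compact support, and $\mu_n=\nu_n$ on this support for large $n$. So the upper limit in the theorem is at most $\int f(a)\,d\mu$.\eop

We next deal with the Monte Carlo step. In the notation of (F2), let $\beta_m(G):=\PP(\sqrt m\|\hat G_m-\Phi\|_\infty\le c_\eta)$.

\begin{lemma}\label{lem:ks}
(a) If $\sqrt m\|G_m-\Phi\|_\infty\to\infty$, then $\beta_m(G_m)\to0$. (b) If $\sqrt m\|G_m-\Phi\|_\infty\to0$, then $\beta_m(G_m)\to1-\eta$. (c) $\sup_G\beta_m(G)\to1-\eta$.
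\end{lemma}

\noindent\textsc{Proof.} Parts (a) and (b) follow from (F2) and the continuity in (F3). For (c), in view of (a) and (b), it suffices to bound $\beta_m(G_m)$ from above when $\|G_m-\Phi\|_\infty\to0$. Put $\Delta_m:=\sqrt m(G_m-\Phi)$. The maps $x\mapsto\|x+\Delta_m\|_\infty$ are all $1$-Lipschitz. So for each $\epsilon>0$, (F2) and (F3) give
\[
\beta_m(G_m)\le\PP(\|\mathbb G+\Delta_m\|_\infty\le c_\eta+\epsilon)+o(1)\le\PP(\|\mathbb G\|_\infty\le c_\eta+\epsilon)+o(1).
\]
Let $\epsilon\downarrow0$.\eop

Proposition~\ref{prop:level} follows from Lemma~\ref{lem:ks}(b), applied conditionally on $(D,\xi)$.

Replacing $\theta$ by $(\theta-\theta_0)/r$ and $B$ by $rB$, with $r>0$, changes neither $Z_\theta$, nor the screen, nor the test. We therefore take the true value to be $0$, write $a:=Z_0=B\hat\theta$, and rescale when convenient. Let $M$ be the measure on $\cR$ with density $p_{\hat\theta}(D)$, so that $d\PP_\theta=\cL(\theta)\,dM$ on $\cR$. By (R1), $|Z_h|\le1$ implies $\cL(h)\ge1/2$, and in particular $h\in\Theta$. Hence
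\begin{equation}\label{eq:unit}
M\{|a-Bh|\le1\}\le2\qquad\text{for all }h\in\R^k .
\end{equation}
If $|a|<2^{j+1}$ and $b_0\le b<2b_0$, then $|\hat\theta|\le\Lambda2^{j+1}/b_0$. This ball can be covered by $C2^{jk}$ balls of radius $1/(2b_0)$. Applying (\ref{eq:unit}) at their centres gives
\begin{equation}\label{eq:cell}
M\{|a|<2^{j+1},\ b_0\le b<2b_0\}\le C2^{jk},\qquad j\ge0,\ b_0>0 .
\end{equation}

For $\epsilon>0$ let $A:=\{\theta\in\Theta:d(\theta)\le\epsilon\}$, a Borel set. Call a radius $r>0$ \emph{$\delta$-dense} if $\vol(A\cap rU)\ge\delta r^k$. The next lemma controls the samples that are no more precise than a dense radius. The one after it shows that other samples rarely pass.

\begin{lemma}\label{lem:transfer}
Take a sequence of models with $\epsilon_n\to0$ and tolerances tending to zero. Let $s_n$ be $\delta$-dense radii, for a fixed $\delta>0$. For every nonnegative $f\in C_c(\R^k)$ and every $K<\infty$,
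\[
\limsup_n\E_0[f(a);\ \cR,\ s_nb\le K]\le\int f\,d\Phi .
\]
\end{lemma}

\noindent\textsc{Proof.} Rescale so that $s_n=1$. Let $\mu_n$ be $(2\pi)^{k/2}$ times the image of $M$ under $(a,B)$, and let $A_n:=A\cap U$. Condition (i) of Theorem~\ref{thm:proj} is (\ref{eq:unit}). By (R1), $\cL(h)=(1+o(1))e^{-|Z_h|^2/2}$ uniformly over bounded values of $Z_h$. So, for nonnegative $f\in C_c$ and uniformly in $h\in\Theta$,
\[
\int f\,d\Pi_h\mu_n=(1+o(1))\,\E_h[(f/\phi)(Z_h);\ \cR].
\]
Along any sequence $h_n\in A_n$ the right side tends to $\int f(z)\,dz$, because $d(h_n)\to0$. This gives (ii). In the same way, $\E_0[f(a);\cR,b\le K]=(1+o(1))\int_{b\le K}(f\phi)(a)\,d\mu_n$. Apply Theorem~\ref{thm:proj} to $f\phi$.\eop

\begin{lemma}\label{lem:loc}
There is a function $e(L)$, depending only on $k,\Lambda,\kappa$ and tending to zero as $L\to\infty$, such that in every model, for all $L\ge2$, $\delta>0$ and Borel $\Gamma$,
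\begin{multline*}
\PP_0(\cR,\ \tilde\theta\in A,\ a\in\Gamma)\le\PP_0(\cR,\ a\in\Gamma\cap LU,\ 2\Lambda L/b\text{ is $\delta$-dense})\\
+\delta(2\Lambda L/\kappa)^k+e(L)+2^{k+1}\epsilon .
\end{multline*}
\end{lemma}

\noindent\textsc{Proof.} We may assume $A\ne\emptyset$. Include $\PP(\kappa|\xi|>L)$ in $e(L)$, and work on $\cR\cap\{\kappa|\xi|\le L\}$. Since $B\tilde\theta=a+\kappa\xi$, there
\begin{equation}\label{eq:tilde}
|\tilde\theta|\le2\Lambda\max(|a|,L)/b .
\end{equation}

First let $|a|\le L$. Given $D$, the density of $\tilde\theta$ is at most $(b/\kappa)^k$. If $2\Lambda L/b$ is not $\delta$-dense, the conditional probability that $\tilde\theta\in A$ and (\ref{eq:tilde}) holds is therefore at most $\delta(2\Lambda L/\kappa)^k$. This accounts for the first two terms.

Now let $|a|>L$. For $\theta_1\in A$ put $s:=b|\theta_1|$ and $E_1:=\cR\cap\{|a|>L,\ 2\Lambda s\le\cL(0)\}$. On $E_1$, (R2) gives $\cL(\theta_1)\ge\cL(0)/2$ and $|Z_{\theta_1}-a|\le s\le1$. Let $Q_L$ be the half-open cube, centred at the origin, inscribed in $(L-1)U$. Then
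\begin{equation}\label{eq:E1}
\PP_0(E_1)\le2\,\PP_{\theta_1}(\cR,\ |Z_{\theta_1}|>L-1)\le2\,(1-\Phi(Q_L))+2^{k+1}\epsilon .
\end{equation}
Put $\rho:=\inf_{\theta\in A}|\theta|$. If $\rho=0$, let $|\theta_1|$ decrease to zero within $A$. Then $E_1$ increases to $\cR\cap\{|a|>L\}$ up to a $\PP_0$-null set, and (\ref{eq:E1}) finishes the proof.

If $\rho>0$, choose $|\theta_1|\le2\rho$. By (\ref{eq:tilde}), $\tilde\theta\in A$ forces $s\le4\Lambda|a|$. It remains to bound the probability of
\[
E_2:=\cR\cap\{|a|>L,\ \cL(0)<2\Lambda s,\ s\le4\Lambda|a|\}.
\]
On $E_2$ we have $\cL(0)\le\Lambda\min(|a|^{-k-1},2s)$. Split $E_2$ into the cells $2^j\le|a|<2^{j+1}$, $2^i\le s<2^{i+1}$, with $i\in\mathbb Z$. By (\ref{eq:cell}),
\[
\PP_0(E_2)\le C\sum_{2^{j+1}>L}2^{jk}\sum_{2^i\le8\Lambda2^j}\min(2^{-j(k+1)},2^i)\le C\sum_{2^{j+1}>L}(j+1)2^{-j},
\]
which tends to zero as $L\to\infty$.\eop

\noindent\textsc{Proof of Theorem~\ref{thm:main}.} In the model $D\sim N(\theta,I_k)$, with $\hat\theta=D$, $B=I_k$ and all samples regular, the probability in question equals $\beta_m(\Phi)\Phi(\Gamma)$. This gives the lower bound.

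For the upper bound take any sequence of models indexed by $m$, and put $\epsilon:=m^{-1/4}$. Conditioning on $(D,\xi)$ and using Lemma~\ref{lem:ks}(a) and (c),
\begin{equation}\label{eq:mc}
\PP_0(\pass,\ a\in\Gamma)\le(1-\eta)\,\PP_0(\cR,\ \tilde\theta\in A,\ a\in\Gamma)+o(1).
\end{equation}
Fix $L$ and $\delta$, and let $u_m$ be the first term on the right side of Lemma~\ref{lem:loc}. If there is no $\delta$-dense radius, then $u_m=0$. Otherwise, the events $\{rb\le2\Lambda L\}$ increase as $r$ decreases through the $\delta$-dense radii, and their union contains the event that $2\Lambda L/b$ is $\delta$-dense. So there is a non-random $\delta$-dense radius $s_m$ with
\[
u_m\le\PP_0(\cR,\ a\in\Gamma\cap LU,\ s_mb\le2\Lambda L)+1/m .
\]
Apply Lemma~\ref{lem:transfer} to functions $f$ decreasing to the indicator of the compact set $\Gamma\cap LU$. This gives $\limsup u_m\le\Phi(\Gamma)$. Therefore
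\[
\limsup_m\PP_0(\pass,\ a\in\Gamma)\le(1-\eta)\Phi(\Gamma)+\delta(2\Lambda L/\kappa)^k+e(L).
\]
Let $\delta\to0$ and then $L\to\infty$.\eop

\noindent\textsc{Proof of Theorem~\ref{thm:cons}.} Suppose that $\PP_0(\pass)\ge2p>0$ along a subsequence. Use (\ref{eq:mc}) and Lemma~\ref{lem:loc} with $\Gamma=\R^k$, choosing $L$ large and then $\delta$ small. Eventually, with probability at least $p$, the sample is regular and $2\Lambda L/b$ is $\delta$-dense. Since $1/(r_nb)$ is tight, there are non-random $\delta$-dense radii $s_n=O(r_n)$. Then $s_nb$ is tight, and Lemma~\ref{lem:transfer} with $K\to\infty$ gives $\limsup\E_0[f(a);\cR]\le\int f\,d\Phi$ for all nonnegative $f\in C_c$.

By (R2) and (\ref{eq:cell}), $\PP_0(\cR,\ |a|\ge2^j,\ b_0\le b<2b_0)\le C2^{-j}$ for every $b_0>0$. As $\log(r_nb)$ is tight and $\PP_0(\cR)\to1$, it follows that $a$ is tight. Each of its weak limits is a probability measure bounded above by $\Phi$, and so equals $\Phi$. Thus $d(0)\to0$ along the subsequence, a contradiction.\eop

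\noindent\textsc{Proof of Corollary~\ref{cor:bias}.} Tightness follows from Theorem~\ref{thm:main} with $\Gamma=\{|z|\ge L\}$. Put $\lambda:=p/(1-\eta)$. For open $O$, the theorem gives $\lambda Q(O)\le\Phi(\bar O)$. Letting $O$ shrink to a closed set, and using regularity of Borel measures, gives $\lambda Q\le\Phi$. So $\Phi=\lambda Q+(1-\lambda)Q'$ for some probability measure $Q'$, which gives the second bound.\eop

\section{proofs of the counterexamples}\label{app:add}

For a measure $\mu$ on pairs $(a,B)$, let $S_\mu(\theta):=\int\phi(a-B\theta)\,d\mu$. The \emph{contribution} of $\mu$ at $\theta$ is the measure $\phi\,d\Pi_\theta\mu$, which has mass $S_\mu(\theta)$. If $S_\mu\equiv1$, then $d\PP_\theta:=\phi(a-B\theta)\,d\mu$ is a quadratic model with $\hat\theta=B^{-1}a$, and the contribution at $\theta$ is the law of $Z_\theta$.

\begin{lemma}\label{lem:complete}
Let $\mu_0$ be a finite measure under which $B$ is bounded, with $\sup_\theta S_{\mu_0}(\theta)<1$. For each $\epsilon\in(0,1)$ there is a measure $\mu'$ such that $S_{\mu_0+\mu'}\equiv1$ and, at every $\theta$, the contribution of $\mu'$ is within $\epsilon$ of $(1-S_{\mu_0}(\theta))\Phi$ in total variation.
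\end{lemma}

\noindent\textsc{Proof.} The function $f_1:=1-S_{\mu_0}$ is uniformly continuous, bounded, and bounded away from zero. Given such an $f_j$, choose $\sigma_j>0$ with
\[
\sup_\theta\int|f_j(\theta+\sigma_jz)-f_j(\theta)|\,\phi(z)\,dz\le\frac\epsilon4\inf f_j .
\]
Let $\mu_j'$ be the measure $\frac12f_j(\sigma_ja)\,da$ on $\{B=\sigma_j^{-1}I_k\}$. Its contribution at $\theta$ has density $\frac12f_j(\theta+\sigma_jz)\phi(z)$. This is within $\epsilon f_j(\theta)/4$ in $L^1$ of the multiple of $\phi$ with the same mass. The function $f_{j+1}:=f_j-S_{\mu_j'}$ is uniformly continuous and lies between $f_j/4$ and $3f_j/4$, so the construction can be repeated. Since $f_j\to0$ and $\sum f_j\le4$, the measure $\mu':=\sum\mu_j'$ has the stated properties.\eop

\noindent\textsc{Proof of Theorem~\ref{thm:plug}.} Put $c:=1.96$ and $\epsilon:=1/m$, with $m>4$. Here $B=b$ is a scalar. Let
\[
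\bar\mu:=(\delta_c+\delta_{-c})(da)\otimes c\,\mathbb I\{\epsilon\le b\le1\}\,db .
\]
On its support $c\le|\hat\theta|\le c/\epsilon$. For $|\theta|\ge c$, the measure $\Pi_\theta\bar\mu$ has a density $\rho_\theta\le1$. Indeed, each of its two parts has density $c/|\theta|$ on an interval shorter than $|\theta|$. The intervals differ by a shift of $2c$, so they overlap only if $|\theta|>2c$.

Replace $db$ by equal masses, with the same total, on a fine regular grid of $[\epsilon,1]$, and call the result $\mu_1$. Its estimates $a/b$ form a finite set $T$. If the grid is fine enough, then for all $c\le|\theta|\le c/\epsilon$ the contribution of $\mu_1$ is within $\epsilon$ of $\rho_\theta\phi\,dz$ in Kolmogorov distance. Also
\[
S_{\mu_1}\le c(\phi(0)+\phi(c))<0.9,\qquad S_{\mu_1}(0)=2c\phi(c)(1-\epsilon).
\]

We now supply the missing Gaussian mass at each $t\in T$. Put $r_t(z):=(1-\rho_t(z))\mathbb I\{|z|\le m\}$, and let $N$ be large. For $t\in T$ and $j=1,\dots,m$, place the measure $m^{-1}r_t(a-N^jt)\,da$ on $\{b=N^j\}$. Let $\mu_2$ be the sum of these measures. Then
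\[
S_{\mu_2}(\theta)=\frac1m\sum_{t\in T}\sum_{j=1}^ms_t(N^j(\theta-t)),\qquad s_t(x):=\int\phi(z-x)r_t(z)\,dz .
\]
Each $s_t$ is continuous, bounded by one and vanishes at infinity, and $s_t(0)\le1-S_{\mu_1}(t)+\epsilon$.

Let $N\to\infty$. The following estimates are uniform in $\theta$. If $\theta$ is farther than $N^{-1/2}$ from $T$, then $S_{\mu_2}(\theta)=o(1)$. If $|\theta-t|\le N^{-1/2}$ with $t\in T$, then $S_{\mu_1}(\theta)=S_{\mu_1}(t)+o(1)$, and the other points of $T$ contribute $o(1)$. Also, $N^j|\theta-t|$ lies in $[N^{-1/3},N^{1/3}]$ for at most one $j$, so $S_{\mu_2}(\theta)\le s_t(0)+\epsilon+o(1)$. Thus $S_{\mu_1+\mu_2}\le1+3\epsilon$ everywhere for large $N$. For large $N$, moreover, the contribution of $\mu_1+\mu_2$ at each $t\in T$ is within $C\epsilon$ of $\Phi$ in Kolmogorov distance.

Fix such an $N$ and complete $\mu_0:=(1-4\epsilon)(\mu_1+\mu_2)$ by Lemma~\ref{lem:complete}. At $t\in T$ the added mass is at most $C\epsilon$, so $d(t)\le C/m$. By Lemma~\ref{lem:ks}(b), samples with $\hat\theta\in T$ pass with probability $1-\eta+o(1)$. The $\PP_0$-probability that $\hat\theta\in T$ and $|Z_0|=c$ is at least $(1-4\epsilon)(1-\epsilon)2c\phi(c)$. This tends to $2c\phi(c)>0.229$.\eop

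\noindent\textsc{Proof of Theorem~\ref{thm:cond}.} Put $s(x):=\phi(z-x)/\phi(z)=\prod_{i=1}^2e^{z_ix_i-x_i^2/2}$, which is at most $\bar s:=e^{|z|^2/2}$. Let $\epsilon:=1/m$ with $m\ge2$, and fix an integer $J\ge4\bar s/\epsilon$. Let $\mu_0$ put mass $(1-\epsilon)/(J\phi(z))$ at each of the points $(z,B_j)$, where $B_j:=\operatorname{diag}(N^j,N^{-j})$ and $j=1,\dots,J$. Then
\[
S_{\mu_0}(\theta)=\frac{1-\epsilon}J\sum_{j=1}^Js(B_j\theta).
\]
For any $\theta$, at most two indices $j$ give $B_j\theta$ a coordinate with modulus in $[N^{-1/3},N^{1/3}]$. For the other indices, $s(B_j\theta)\le1+o(1)$ uniformly as $N\to\infty$. So $S_{\mu_0}\le(1-\epsilon)(1+\epsilon)<1$ for large $N$. Complete $\mu_0$ by Lemma~\ref{lem:complete}. In the resulting model, $d(\theta)\le S_{\mu_0}(\theta)+\epsilon$ for all $\theta$.

Under $\PP_0$ the sample is one of the points $(z,B_j)$ with probability $1-\epsilon$. In that case $Z_0=z$ and $\tilde\theta=B_j^{-1}(z+\kappa\xi)$. Both coordinates of $z+\kappa\xi$ are a.s.\ nonzero. So for each $l\ne j$, one coordinate of $B_l\tilde\theta$ diverges as $N\to\infty$, and $s(B_l\tilde\theta)\to0$. For large $N$ it follows that, with conditional probability at least $1-\epsilon$,
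\[
d(\tilde\theta)\le\bar s/J+2\epsilon\le3/m .
\]
Lemma~\ref{lem:ks}(b) completes the proof.\eop

\section*{references}

\begin{description}
\item \textsc{Anderson, T.W.} (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.
\item \textsc{Andrews, I.} (2018). Valid two-step identification-robust confidence sets for GMM. \emph{Review of Economics and Statistics} 100, 337--348.
\item \textsc{Andrews, I. and J. Shapiro} (2025). Communicating scientific uncertainty via approximate posteriors. NBER Working Paper 32038.
\item \textsc{Barber, R.F. and L. Janson} (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics} 50, 2514--2544.
\item \textsc{Beran, R.} (1997). Diagnosing bootstrap success. \emph{Annals of the Institute of Statistical Mathematics} 49, 1--24.
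\item \textsc{Berger, R.L. and D.D. Boos} (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.
\item \textsc{Cavaliere, G., L. Fanelli and I. Georgiev} (2025). Bootstrap diagnostic tests. arXiv:2509.01351.
\item \textsc{de Chaisemartin, C. and X. D'Haultf\oe uille} (2024). Under the null of valid specification, pre-tests cannot make post-test inference liberal. arXiv:2407.03725.
\item \textsc{Dufour, J.-M.} (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{Journal of Econometrics} 133, 443--477.
\item \textsc{Garnett, J.B.} (2007). \emph{Bounded Analytic Functions}. Revised first edition, Springer: NY.
\item \textsc{Geyer, C.J.} (2013). Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. \emph{IMS Collections} 10, 1--24; arXiv:1206.4762.
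\item \textsc{Hansen, B.E.} (1999). The grid bootstrap and the autoregressive model. \emph{Review of Economics and Statistics} 81, 594--607.
\item \textsc{Jeganathan, P.} (1995). Some aspects of asymptotic theory with applications to time series models. \emph{Econometric Theory} 11, 818--887.
\item \textsc{Junare, P.S.} (2026). Two Gaussians, too many: a bootstrap-based approach to assess identifiability in non-Gaussian structural vector autoregressions. arXiv:2607.17275.
\item \textsc{Lai, T.L. and C.Z. Wei} (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.
\item \textsc{Leeb, H. and B.M. P\"otscher} (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\item \textsc{Natterer, F.} (1986). \emph{The Mathematics of Computerized Tomography}. Teubner: Stuttgart.
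\item \textsc{Sims, C.A. and H. Uhlig} (1991). Understanding unit rooters: a helicopter tour. \emph{Econometrica} 59, 1591--1599.
\item \textsc{Tsirelson, B.S.} (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory of Probability and its Applications} 20, 847--856.
\item \textsc{Tuvaandorj, P.} (2026). Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.
\item \textsc{van der Vaart, A.W. and J.A. Wellner} (1996). \emph{Weak Convergence and Empirical Processes}. Springer: NY.
\item \textsc{Wang, A.} (2025). A general diagnostic of the normal approximation in GMM models. \emph{Econometrics Journal} 28, 261--275.
\item \textsc{Woodroofe, M.} (1989). Very weak expansions for sequentially designed experiments: linear models. \emph{Annals of Statistics} 17, 1087--1102.
\end{description}

\end{document}
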